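# Sharp error laws for piecewise constant Dirichlet control with a variable number of materials

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the accuracy of piecewise constant Dirichlet control for the Poisson equation depends on the number of materials. The domain $\Omega\subset\mathbf R^d$, $d\ge2$, is smooth and bounded. The control takes at most $M$ freely chosen values in a fixed interval, and its interfaces have measure at most $P$. The target is generated by a control of bounded variation, with values in the same interval, whose derivative is not purely singular.

Let $m=\min\{M,P\}$. For all $M\ge2$ and all large $P$, we show that the smallest error in $L^2(\Omega)$ is of order $1/(m\sqrt P)$. The smallest error $E$ in an interior subdomain satisfies $\log(1/E)\asymp Pm^{(d-2)/(d-1)}$. We also find the order of the error in every negative Sobolev norm on the boundary, and the number of materials needed in a penalised problem. For $d\ge3$ the upper bounds rest on a version of Lyapunov's convexity theorem with a perimeter bound of optimal order.

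## 1 Introduction

We consider the Poisson equation with a piecewise constant Dirichlet control and ask how many values the control should take. Let $\Omega\subset\mathbf R^d$, $d\ge2$, be a bounded domain with $C^\infty$ boundary $\Gamma$, and put $n:=d-1$. Fix $f\in L^2(\Omega)$ and real numbers $a<b$. A measurable partition $S_1,\dots,S_M$ of $\Gamma$ and a vector $\alpha\in[a,b]^M$ define a control $g$ and a state $u_g$ by
$$
-\Delta u_g=f\ \text{ in }\Omega,\qquad u_g=g:=\sum_{i=1}^M\alpha_i\chi_{S_i}\ \text{ on }\Gamma .
$$
For fixed $M$, Sturm [1] computed the topological derivative of $\min_\alpha\big(\|u_g-u_{\rm ref}\|^2_{L^2(\Omega)}+\lambda|\alpha|^2\big)$. He proposed a variable $M$ as a subject for future work.

Two finely mixed materials already approximate every state with boundary values in $[a,b]$. We therefore compare different $M$ at equal geometric cost. Let $\mathcal G(M,P)$ be the set of controls as above whose interfaces have $(d-2)$-dimensional measure $\operatorname{Per}(g)\le P$. This is the number of jumps for $d=2$ and a length for $d=3$. We study
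$$
E_D(M,P):=\inf_{g\in\mathcal G(M,P)}\|u_g-u_{\rm ref}\|_{L^2(D)},
$$
where $D$ is either $\Omega$ or a nonempty open set $\omega$ with $\overline\omega\subset\Omega$.

**Assumption (H).** We have $u_{\rm ref}=u_{g^*}$, where $g^*\in BV(\Gamma)$, $a\le g^*\le b$, and the absolutely continuous part $\nabla g^*$ of $Dg^*$ is not zero.

Every Lipschitz function $g^*:\Gamma\to[a,b]$ that is not locally constant qualifies. Some such condition is needed, because a piecewise constant $g^*$ is reached exactly.

Our main result is that under (H), uniformly in $M\ge2$ and $P\ge P_0$,
$$
E_\Omega(M,P)\asymp\frac1{m\sqrt P},\qquad \log\frac1{E_\omega(M,P)}\asymp P\,m^{\frac{d-2}{d-1}},\qquad m:=\min\{M,P\}. \tag{1.1}
$$
Thus in the plane additional materials do not change the order of the exponent. In three dimensions they raise it from $P$ to $P^{3/2}$.

The first law is the case $s=1/2$ of a law for all $s>0$:
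$$
\inf_{g\in\mathcal G(M,P)}\|g-g^*\|_{H^{-s}(\Gamma)}\asymp P^{-s}R_s(m). \tag{1.2}
$$
Here $R_s(m):=m^{-1}$ if $n=1$, while for $n\ge2$
$$
R_s(m):=\begin{cases}
m^{-1}, & s\le 1/2,\\
m^{-1/2-s}, & 1/2<s<n/2,\\
m^{-1/2-s}\sqrt{\log m}, & s=n/2,\\
m^{-1-s(n-1)/n}, & s>n/2.
\end{cases}
$$
For $d\ge3$ the tracking norm of [1] sits exactly at the first transition. Up to that point it is optimal to mix neighbouring values. Beyond it one does better by correcting a staircase with tiny inclusions carrying the extreme values $a$ and $b$.

Two difficulties have to be overcome.

- The upper bounds require about $P^nm^{n-1}$ moment conditions to hold. For $d\ge3$ and large $m$, a uniform mesh with that many cells has far more interface than is allowed.
- The lower bounds must be uniform in $M$. Plain mollification loses a logarithm at $s=1/2$, and the Poisson kernel decays too slowly to give the sharp interior bound directly.

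Very weak solutions and the discretisation of Dirichlet control problems are treated in [2, 3]. Controls with values in a prescribed finite set have been approached by convex penalties [4], by rounding relaxed controls on a mesh [5, 6], and by total variation regularisation [7]. In these works the set of values is given in advance. To our knowledge the joint dependence on $M$ and $P$ in (1.1) and (1.2) is new.

The closest lower bounds come from pattern formation. For two phases the factor $P^{-s}$ is the familiar scaling of interpolation inequalities. The effect of a small volume fraction, including a logarithm for the planar $H^{-1}$ norm, appears in [8, 9]. Related inequalities of Sturm–Hurwitz type are in [10]. We use the covering argument behind Gustin's boxing inequality [11], and Jackson's kernel.

Our rounding theorem is a quantitative form of the theorems of Lyapunov and of Dvoretzky, Wald and Wolfowitz [12], which give no control of the perimeter. For bisecting $k$ measures, the order $k^{1/n}$ follows from the polynomial ham sandwich theorem [13]; compare [14]. Constant fractions in one dimension are treated in [15]. The idea of alternating linear algebra with subdivision of the undecided cells is used on an interval by Alon and Graur [16]. In higher dimensions the cost of these subdivisions turns out to be summable.

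## 2 Very weak solutions and the perimeter of a control

We write $|A|$ for surface measure, $\mathcal H$ for $(n-1)$-dimensional Hausdorff measure, and $B_t(x)$ for geodesic balls in $\Gamma$. Integrals without further specification are over $\Gamma$. Positive constants $c,C$ may depend on $\Omega,\omega,a,b,g^*,s$, but never on $M$ or $P$. We fix an integer $K>s$.

**Definition 2.1 (very weak solution).** For $w\in L^\infty(\Gamma)$ let $v_w\in L^2(\Omega)$ be the solution of
$$
\int_\Omega v_w\,\Delta z\,dx=\int_\Gamma w\,\partial_\nu z\,dS\qquad\text{for all }z\in H^2(\Omega)\cap H^1_0(\Omega).
$$

By linearity $u_g-u_{g^*}=v_{g-g^*}$. We use three known facts.

**Theorem 2.2.**

(a) [17, Chapter 2] We have $\|v_w\|_{L^2(\Omega)}\asymp\|w\|_{H^{-1/2}(\Gamma)}$.

(b) [18] We have $v_w(y)=\int\mathcal K(y,z)w(z)\,dS(z)$. The Poisson kernel $\mathcal K$ is harmonic in $y$, has integral one in $z$, and satisfies $0\le\mathcal K(y,z)\le C\operatorname{dist}(y,\Gamma)|y-z|^{-d}$.

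(c) [19] For every compact $D\subset\Omega$ there are $C,\gamma_0>0$ such that $\sup_D|v_w|\le C\|v_w\|_{L^2(\omega)}^{\gamma_0}$ whenever $|w|\le1$.

**Definition 2.3.** Let $g:\Gamma\to\mathbf R$ be measurable with finitely many values. It has the *approximate value* $t$ at $x$ if $\{g=t\}$ has density one at $x$. Its *interface* $\partial_*g$ is the set of points without an approximate value, and $\operatorname{Per}(g):=\mathcal H(\partial_*g)$. For a set $A$ we put $\partial_*A:=\partial_*\chi_A$ and $\operatorname{Per}(A):=\operatorname{Per}(\chi_A)$.

By [20, Theorem 4.17] and [21, 4.5.11], $\operatorname{Per}(g)=\frac12\sum_t|D\chi_{\{g=t\}}|(\Gamma)$. Hence the perimeter is lower semicontinuous in $L^1$ among functions with values in a fixed finite set.

We use the chain rule and the coarea formula in $BV$ [20]. In particular $p(t):=\operatorname{Per}(\{g^*>t\})$ has integral $|Dg^*|(\Gamma)$. For $n\ge2$ and small $t$ we also have the relative isoperimetric inequality
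$$
\min\{|B_t(x)\cap A|,\,|B_t(x)\setminus A|\}^{1-1/n}\le C\,\mathcal H(B_t(x)\cap\partial_*A). \tag{2.1}
$$

## 3 An exact rounding algorithm

The next theorem replaces a mixture of designs by a single design with the same $k$ responses.

**Theorem 3.1.** Let $n\ge2$ and $k\ge1$. Let $\Lambda\subset\mathbf R$ be finite, and let $F(\cdot,t)\in L^1(\Gamma;\mathbf R^k)$ for $t\in\Lambda$. Let $(g_\xi)_{\xi\in(0,1)}$ be a measurable family of $\Lambda$-valued functions with $\int_0^1\operatorname{Per}(g_\xi)\,d\xi<\infty$. For any Borel function $\bar g:\Gamma\to\Lambda$ put $V:=\int_0^1|\{g_\xi\ne\bar g\}|\,d\xi$. Then there is $g:\Gamma\to\Lambda$ with
$$
\int F(x,g(x))\,dS=\int_0^1\!\!\int F(x,g_\xi(x))\,dS\,d\xi, \tag{3.1}
$$
$$
\operatorname{Per}(g)\le\int_0^1\operatorname{Per}(g_\xi)\,d\xi+Ck^{1/n}V^{1-1/n}. \tag{3.2}
$$
The constant $C$ depends only on $\Gamma$.

*Proof.* If $V=0$ take $g=\bar g$. Otherwise let $h:=c(V/k)^{1/n}$, with $c=c(\Gamma)$ so small that $8h$ is below the injectivity radius.

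The mean of an integrable random vector is a convex combination of finitely many of its values. Apply this to $\big(\int F(x,g_\xi),\operatorname{Per}(g_\xi),|\{g_\xi\ne\bar g\}|\big)$. We may then assume that the family consists of $g_1,\dots,g_N$ with weights $\pi_1,\dots,\pi_N$.

*Step 1: gluing.* Let $D_i$ be the Borel set of points $x$ at which $g_i$ does not have the approximate value $\bar g(x)$. Then $\varrho:=\sum_i\pi_i\chi_{D_i}$ has integral $V$. Suppose that $\Gamma$ is partitioned into finitely many Borel cells $Q$, and that $g=g_{i(Q)}$ on $Q$. Then
$$
\partial_*g\subset\bigcup_Q\big(Q\cap\partial_*g_{i(Q)}\big)\cup\big(\partial Q\cap D_{i(Q)}\big). \tag{3.3}
$$
Indeed, let $x$ lie outside the right-hand side. If $x$ is interior to its cell, then $g$ has an approximate value at $x$. Otherwise $x\in\partial Q$ for every cell with $x\in\overline Q$. All the corresponding $g_{i(Q)}$ then have the approximate value $\bar g(x)$ at $x$, and so does $g$.

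*Step 2: initial cells.* Let $(x_l)$ be a maximal $h$-separated set in $\Gamma$. By polar coordinates there are radii $r_l\in(h,2h)$ with
$$
\int_{\partial B_{r_l}(x_l)}\varrho\,d\mathcal H\le h^{-1}\int_{B_{2h}(x_l)}\varrho .
$$
Take the cells $B_{r_l}(x_l)\setminus\bigcup_{l'<l}B_{r_{l'}}(x_{l'})$. Each of the closed balls meets at most $C$ others. Therefore $\mathcal H(\partial Q)\le Ch^{n-1}$ for every cell, and $\sum_Q\int_{\partial Q}\varrho\,d\mathcal H\le CV/h$.

*Step 3: one rounding step.* Suppose that $J$ cells carry probability vectors $(\pi_{Q,i})_i$ and vectors $y_{Q,i}\in\mathbf R^{k+1}$. The choices of probability vectors that give the same sum $\sum_{Q,i}\pi_{Q,i}y_{Q,i}$ form a polytope, defined by nonnegativity and $J+k+1$ equations.

Pass to a vertex. It has at most $J+k+1$ nonzero entries, and every cell has at least one. So all but at most $k+1$ cells now have a single nonzero weight. We call these cells *decided* and denote the index of that weight by $i(Q)$.

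*Step 4: iteration.* At stage $0$ apply Step 3 to the initial cells, with $\pi_{Q,i}=\pi_i$ and
$$
y_{Q,i}=\Big(\int_QF(x,g_i),\ \mathcal H(Q\cap\partial_*g_i)+\mathcal H(\partial Q\cap D_i)\Big).
$$
At stage $j\ge1$ cover each undecided cell by at most $C$ balls of radius $2^{1-j}h$, and split it into cells as in Step 2. The new cells inherit their weights. Apply Step 3 to them, with the same $y_{Q,i}$ but without the term $\mathcal H(\partial Q\cap D_i)$.

Over all current cells, the weighted sum of the first $k$ components always equals the right-hand side of (3.1). The weighted sum of the last components never exceeds its initial value, which is at most $\sum_i\pi_i\operatorname{Per}(g_i)+CV/h$.

Let $\Sigma$ consist of the boundaries of the cells left undecided at stage $0$ and of all spheres used later. It contains the boundary of every later cell. Since $n\ge2$,
$$
\mathcal H(\Sigma)\le C(k+1)\sum_{j\ge0}(2^{-j}h)^{n-1}\le Ckh^{n-1}.
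$$
Define $g^{(j)}$ by stopping after stage $j$ and giving each undecided cell an index that minimises $\mathcal H(Q\cap\partial_*g_i)$. By (3.3),
$$
\operatorname{Per}(g^{(j)})\le\sum_i\pi_i\operatorname{Per}(g_i)+CV/h+Ckh^{n-1}.
$$
The undecided regions decrease to a null set. Hence $g^{(j)}$ converges almost everywhere to a function $g$, and $g$ satisfies (3.1) because $F$ is integrable. Lower semicontinuity and the choice of $h$ give (3.2). ∎

**Remark 3.2.** For $\theta\in BV(\Gamma;[0,1])$ take $g_\xi=\chi_{\{\theta>\xi\}}$ and $\bar g=\chi_{\{\theta>1/2\}}$. We obtain a set $A$ that shares any $k$ prescribed moments with $\theta$ and satisfies
$$
\operatorname{Per}(A)\le|D\theta|(\Gamma)+Ck^{1/n}\Big(\int\min\{\theta,1-\theta\}\Big)^{1-1/n}.
$$
The last term has the optimal order. To see this, let $\theta\le1/2$ be constant and prescribe the integrals over $k$ disjoint balls of radius $ck^{-1/n}$. Then (2.1) gives $\operatorname{Per}(A)\ge ck(\theta/k)^{1-1/n}$.

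For $n=1$ we use instead a classical argument from the Markov moment problem [22].

**Lemma 3.3.** Let $g_-\le g^*\le g_+$ be bounded measurable functions on an arc or a closed curve. Let $e_0,\dots,e_k$ be continuous functions whose nontrivial linear combinations have at most $Z$ zeros. Then there is a function $g$ that switches at most $Z$ times between $g_-$ and $g_+$, such that $g-g^*$ is orthogonal to $e_0,\dots,e_{k-1}$.

*Proof.* The moment vectors of all functions between $g_-$ and $g_+$ form a compact convex set in $\mathbf R^{k+1}$. Starting from the vector of $g^*$, increase the last coordinate until the boundary is reached. Let $g$ realise this boundary point. A supporting hyperplane gives a nontrivial combination $e$ such that $g$ maximises the integral against $e$. Thus $g=g_+$ where $e>0$, and $g=g_-$ where $e<0$. ∎

The following lemma turns local moment conditions into a norm bound.

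**Lemma 3.4.** Let $\delta,h\in(0,1]$, and let $\Gamma$ be partitioned into finitely many cells of diameter at most $h$. Suppose that $|w|\le1$, and that for every cell $Q$ and every $\phi\in C_c^\infty(\mathbf R^d)$
$$
\int_Q|w|\le\delta|Q|,\qquad\Big|\int_Qw\phi\Big|\le Ch^K\|\phi\|_{C^K}\int_Q|w|. \tag{3.4}
$$
Then
$$
\|w\|^2_{H^{-s}(\Gamma)}\le C\delta\int_0^ht^{2s-1}\min\{1,\delta h^nt^{-n}\}\,dt. \tag{3.5}
$$

*Proof.* Let $\varphi_t$ be a standard mollifier on $\mathbf R^d$, and put $W_t:=\varphi_t*(w\,dS)$. The trace map $H^{s+1/2}(\mathbf R^d)\to H^s(\Gamma)$ is onto, and $\int_0^1t^{2s}|\hat\varphi_1(t\zeta)|^2dt\ge c(1+|\zeta|)^{-2s-1}$. Therefore
$$
\|w\|^2_{H^{-s}(\Gamma)}\le C\|w\,dS\|^2_{H^{-s-1/2}(\mathbf R^d)}\le C\int_0^1t^{2s}\|W_t\|^2_{L^2(\mathbf R^d)}\,dt.
$$
For $t\le h$ we have $\|W_t\|_{L^1}\le C\delta$ and $\|W_t\|_{L^\infty}\le Ct^{-d}\min\{t^n,\delta h^n\}$. This range contributes at most the right-hand side of (3.5).

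For $t\ge h$, (3.4) gives $|W_t|\le C\delta t^{-1}(h/t)^K$, and the support of $W_t$ has volume at most $Ct$. Since $K>s$, this range contributes at most $C\delta^2h^{2s}$, which is also bounded by the right-hand side of (3.5). ∎

## 4 Lower bounds for controls with limited interface

An affine change of the values reduces (1.1) and (1.2) to $[a,b]=[0,1]$. We use this normalisation until Remarks 5.2. First we show that every design misses $g^*$ by $c/m$ on a large set of controlled perimeter.

**Lemma 4.1.** Under (H) there are $\tau_0,\kappa,c_0,C>0$ with the following property. Let $M,P\ge1$ and $\delta:=c_0/m$. Let $g$ take finitely many values, all but at most $M$ of which lie in one interval of length $\tau_0$, and let $\operatorname{Per}(g)\le P$. Then, for one choice of sign, $\pm(g-g^*)\ge\delta$ on a set $A$ with $|A|\ge\kappa$ and $\operatorname{Per}(A)\le CP$.

*Proof.* Put $w:=g-g^*$ and $3\gamma:=\int|\nabla g^*|>0$. Let $z$ be the truncation of $w$ at $\pm2\delta$. By the chain rule, the absolutely continuous and singular parts of $Dz$ satisfy
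$$
\nabla z=-\chi_{\{|w|<2\delta\}}\nabla g^*,\qquad|D^{\rm sing}z|\le|D^{\rm sing}g^*|+4\delta\,\mathcal H|_{\partial_*g}. \tag{4.1}
$$
We claim that for small $c_0$ and $\tau_0$
$$
\int_{\{|w|\ge2\delta\}}|\nabla g^*|\ge\gamma. \tag{4.2}
$$

Suppose first that $m=M$. On $\{|w|<2\delta\}$ the values of $g^*$ lie in a finite union $I$ of intervals of total length at most $\tau_0+8c_0$. The coarea formula gives $\int_{\{g^*\in I\}}|\nabla g^*|\le\int_Ip\,dt$. Since $p$ is integrable, this is at most $\gamma$ for small $c_0,\tau_0$, and (4.2) follows.

Suppose next that $m=P$. The two parts of $Dg^*$ are mutually singular. Hence there is a smooth tangent field $X$, depending only on $g^*$, with $|X|\le1$ and
$$
\int X\cdot\nabla g^*-\int|X|\,d|D^{\rm sing}g^*|\ge2\gamma. \tag{4.3}
$$
We have $|\int X\cdot dDz|=|\int z\operatorname{div}X|\le C\delta$. Together with (4.1) and (4.3), this bounds the left-hand side of (4.2) from below by $2\gamma-C\delta-4\delta P$. This is at least $\gamma$ for small $c_0$.

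By (4.2) and the integrability of $\nabla g^*$, one of the sets $\{\pm w\ge2\delta\}$ has measure at least some $\kappa=\kappa(g^*)>0$. By the coarea formula there is $t\in(\delta,2\delta)$ such that $A:=\{\pm z>t\}$ satisfies
$$
\operatorname{Per}(A)\le\delta^{-1}|Dz|(\Gamma)\le\delta^{-1}|Dg^*|(\Gamma)+4P\le CP.\qquad∎
$$

**Theorem 4.2.** Let $\kappa>0$, $\delta\in(0,1]$ and $P\ge1$. Suppose that $|w|\le1$ on $\Gamma$, and that $w\ge\delta$ on a set $A$ with $|A|\ge\kappa$ and $\operatorname{Per}(A)\le P$. Then, with constants that also depend on $\kappa$:

(a) $\|w\|_{H^{-s}(\Gamma)}\ge cP^{-s}R_s(2/\delta)$.

(b) If $n\ge2$, then $\|v_w\|_{L^2(\omega)}\ge\exp\big(-CP\delta^{-(n-1)/n}\big)$.

*Proof.* **ad (a).** Put $\ell:=\varepsilon/P$, with $\varepsilon=\varepsilon(\Gamma,\kappa)$ small. We construct $\phi:\Gamma\to[0,1]$ with
$$
|A\cap\{\phi\ne1\}|\le C\varepsilon,\qquad|\{\phi\ne0\}\setminus A|\le C\varepsilon\delta, \tag{4.4}
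$$
where $C$ does not depend on $\varepsilon$. For small $\varepsilon$ this gives $\int w\phi\ge\kappa\delta/2$, and hence
$$
\|w\|_{H^{-s}}\ge c\delta/\|\phi\|_{H^s}. \tag{4.5}
$$
For $Z\subset\Gamma$ let $\eta[Z,t]:\Gamma\to[0,1]$ be a smooth function that equals one on $Z$, vanishes outside the $2t$-neighbourhood of $Z$, and has derivatives of order $j$ bounded by $C_jt^{-j}$.

If $n=1$, we may assume that $A$ has at most $P$ boundary points. Then $\phi:=1-\eta[\Gamma\setminus A,\ell]$ satisfies (4.4) and $\|\phi\|_{H^s}\le CP^s$, which proves (a). Now let $n\ge2$.

*Covering the complement of $A$.* Let $Z_0$ be the set of $x$ for which $\Gamma\setminus A$ fills at least half of $B_\ell(x)$. For such $x$, (2.1) gives
$$
|A\cap B_{3\ell}(x)|\le C\ell\,\mathcal H(B_{3\ell}(x)\cap\partial_*A).
$$
Sum over a maximal $\ell$-separated subset of $Z_0$. It follows that the $2\ell$-neighbourhood of $Z_0$ meets $A$ in measure at most $C\ell P=C\varepsilon$.

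By continuity, each density point of $\Gamma\setminus A$ outside $Z_0$ is the centre of a ball of radius less than $\ell$ which $A$ fills exactly by half. Vitali's lemma and (2.1) yield radii $r_j<\ell$ with $\sum_jr_j^{n-1}\le CP$, and balls of radii $5r_j$ that cover almost all of $\Gamma\setminus(A\cup Z_0)$.

Put $L:=\lceil\log_2(2/\delta)\rceil$ and $t_l:=2^{-l}\ell$. The covering balls with $r_j\le t_L$ have total measure at most $CPt_L\le C\varepsilon\delta$. For $1\le l\le L$ let $Z_l$ be the union of the covering balls with $t_l<r_j\le t_{l-1}$, and let $N_l$ be their number. Then
$$
\sum_lN_lt_l^{n-1}\le CP,\qquad\sum_lN_l\le CN,\quad\text{where }N:=Pt_L^{1-n}. \tag{4.6}
$$

*The test function.* Define
$$
\phi_l:=\prod_{i=0}^l\big(1-\eta[Z_i,t_i]\big),\qquad\psi_l:=\phi_l\,\big(1-\eta[Z_{l+1}\cup\dots\cup Z_L,t_l]\big),
$$
with $\psi_L=\phi_L$. Each $\psi_l$ vanishes on $Z_0\cup\dots\cup Z_L$. It equals one on $A$ outside a set of measure at most $C\varepsilon+CNt_l^n$.

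For $l\ge L_0:=\lceil L(n-1)/n\rceil$ we have $Nt_l^n=\varepsilon2^{L(n-1)-ln}\le\varepsilon$. Hence $\psi_{L_0},\dots,\psi_L$ all satisfy (4.4). The bound $\int w\phi\ge\kappa\delta/2$, and with it (4.5), therefore holds for every convex combination $\phi=\sum_{l=L_0}^L\pi_l\psi_l$.

Set $\pi_l:=0$ for $l<L_0$ and $\Pi_l:=\sum_{i\ge l}\pi_i$. Then $\phi=\sum_{l=0}^Lf_l$, where
$$
f_0:=\phi_0,\qquad f_l:=\Pi_l(\phi_l-\phi_{l-1})+\pi_l(\psi_l-\phi_l).
$$
By the Leibniz rule, derivatives of $\phi_l$ and $\psi_l$ of order $j\le K$ are bounded by $C(\sum_{i\le l}t_i^{-1})^j\le Ct_l^{-j}$. The two differences in $f_l$ are supported on sets of measure at most $CN_lt_l^n$ and $CNt_l^n$, respectively. Moreover
$$
\Big\|\sum_lf_l\Big\|^2_{H^s}\le C\sum_lt_l^{-2s}\big(\|f_l\|_{L^2}^2+t_l^{2K}\|f_l\|^2_{H^K}\big).
$$
This follows by expanding in eigenfunctions of $(1-\Delta_\Gamma)^{1/2}$ and applying the Cauchy–Schwarz inequality, because $\sum_l(t_l\zeta)^{2s}/(1+(t_l\zeta)^{2K})\le C$ for all $\zeta>0$. We obtain
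$$
\|\phi\|_{H^s}^2\le C\Big(P^{2s}+\sum_{l=1}^L\Pi_l^2N_lt_l^{n-2s}+N\sum_{l=1}^{L-1}\pi_l^2t_l^{n-2s}\Big).
$$

*Choice of the weights.*

- If $s<n/2$, take $\pi_L=1$. By (4.6), $\|\phi\|^2_{H^s}\le CP^{2s}+CP\max_lt_l^{1-2s}\le CP^{2s}\max\{1,\delta^{1-2s}\}$.
- If $s>n/2$, take $\pi_{L_0}=1$. Then $\|\phi\|^2_{H^s}\le CP^{2s}+CNt_{L_0}^{n-2s}\le Ct_{L_0}^{-2s}\le CP^{2s}\delta^{-2s(n-1)/n}$.
- If $s=n/2$, take equal weights on $L_0,\dots,L$. Then $\pi_l\le n/L$, $\Pi_l\le n(L-l+1)/L$ and $N_l\le CN2^{-(L-l)}$. Hence $\|\phi\|^2_{H^s}\le CP^n+CN/L\le CP^n\delta^{1-n}/L$.

In each case (4.5) gives (a).

**ad (b).** Put $q:=n/(n-1)\in(1,2]$.

*A good point.* By the weak type estimate for the maximal function of $\mathcal H|_{\partial_*A}$, there is a density point $x_0$ of $A$ with $\mathcal H(B_r(x_0)\cap\partial_*A)\le CPr^n$ for all $r$. By (2.1), either $A$ or its complement fills at most the fraction $C(Pr)^q$ of $B_r(x_0)$.

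For $r\le c/P$ this fraction is below $1/4$. By continuity in $r$, it is then always the complement that is small. Consequently
$$
\big|\{z\in\Gamma\setminus A:|z-x_0|<r\}\big|\le Cr^n\min\{1,Pr\}^q\qquad\text{for all }r>0. \tag{4.7}
$$

*A kernel on a tangent sphere.* Let $\mathbb B\subset\Omega$ be a Euclidean ball with $\overline{\mathbb B}\cap\Gamma=\{x_0\}$ and with radius depending only on $\Omega$. For $y\in\partial\mathbb B$ let $\vartheta$ be the angle at the centre between $y$ and $x_0$. For an integer $L\ge P$ consider the Jackson kernel
$$
\psi(y):=c_L\Big(\frac{\sin(L\vartheta/2)}{\sin(\vartheta/2)}\Big)^{2(n+3)},\qquad\int_{\partial\mathbb B}\psi=1.
$$
It is a spherical polynomial of degree at most $(n+3)L$, and
$$
0\le\psi(y)\le CL^n(1+L|y-x_0|)^{-n-3}.
$$
Expand $v_w$ in homogeneous harmonic polynomials about the centre of $\mathbb B$. Only degrees up to $(n+3)L$ contribute to the integral against $\psi$. With Theorem 2.2(c) we get
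$$
\Big|\int_{\partial\mathbb B}\psi v_w\Big|\le C2^{(n+3)L}\|\psi\|_{L^2}\sup_{\frac12\mathbb B}|v_w|\le e^{CL}\|v_w\|_{L^2(\omega)}^{\gamma_0}. \tag{4.8}
$$
The constants are uniform in $x_0$, because all the concentric balls $\frac12\mathbb B$ lie in one compact subset of $\Omega$.

*Sweeping the kernel onto $\Gamma$.* The function $\Psi(z):=\int_{\partial\mathbb B}\psi(y)\mathcal K(y,z)\,dS(y)$ is a probability density on $\Gamma$, and $\int\Psi w=\int_{\partial\mathbb B}\psi v_w$. We claim that, with $r:=|z-x_0|>0$,
$$
\Psi(z)\le CL^n(1+Lr)^{-n-3}+CL^{n-1}(1+Lr)^{-n-1}. \tag{4.9}
$$
By the mean value property, $\int_{\partial\mathbb B}\mathcal K(y,z)\,dS(y)\le C$. So the points with $|y-x_0|\ge r/2$ contribute at most the first term.

For the other points, tangency gives $\operatorname{dist}(y,\Gamma)\le C|y-x_0|^2$. Theorem 2.2(b) then gives $\mathcal K(y,z)\le C|y-x_0|^2r^{-n-1}$. These points contribute at most $Cr^{-n-1}\min\{L^{-2},L^nr^{n+2}\}$, which proves (4.9).

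Summing (4.7) and (4.9) over dyadic shells, and using $1<q\le2$ and $1\le P\le L$, we find
$$
\int_{\Gamma\setminus A}\Psi\le C\sum_{j\ge0}\big(2^{-3j}+L^{-1}2^{-j}\big)\min\{1,2^jP/L\}^q\le C\Big(\frac PL\Big)^q+C\frac P{L^2}\le C\Big(\frac PL\Big)^q.
$$
Choose $L:=\lceil C_1P\delta^{-1/q}\rceil$ with $C_1$ so large that this is at most $\delta/4$. Since $w\ge\delta-2\chi_{\Gamma\setminus A}$, we obtain $\int\Psi w\ge\delta/2\ge L^{-2}/2$. Now (4.8) gives (b). ∎

## 5 Dirichlet control with a variable number of materials

**Main result on the optimal error**

**Theorem 5.1.** Assume (H), and fix $s>0$ and $\omega$. There are $c,C>0$ and $P_0\ge2$ such that the following holds for all $M\ge2$ and $P\ge P_0$, with $m=\min\{M,P\}$.

(a) We have
$$
cP^{-s}R_s(m)\le\inf_{g\in\mathcal G(M,P)}\|g-g^*\|_{H^{-s}(\Gamma)}\le CP^{-s}R_s(m).
$$
In particular $E_\Omega(M,P)\asymp m^{-1}P^{-1/2}$.

(b) We have
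$$
\exp\big(-CPm^{\frac{d-2}{d-1}}\big)\le E_\omega(M,P)\le\exp\big(-cPm^{\frac{d-2}{d-1}}\big).
$$

*Proof.* Throughout, $w:=g-g^*$. The statement on $E_\Omega$ follows from the case $s=1/2$ and Theorem 2.2(a). Lemma 4.1 and Theorem 4.2 give the lower bound in (a), and the lower bound in (b) for $d\ge3$. It remains to prove the upper bounds and the planar lower bound in (b).

*Staircases.* Put $T:=1+|Dg^*|(\Gamma)$ and $\mu:=\min\{M-1,\lfloor P/(8T)\rfloor\}$. For large $P_0$ we have $\mu\ge1$ and $\mu\asymp m$.

Let $t_0:=0$ and $t_\mu:=1$. For $0<j<\mu$ choose $t_j$ within distance $1/(4\mu)$ of $j/\mu$, such that $p(t_j)$ is at most the average of $p$ over that range. Then $\sum_{0<j<\mu}p(t_j)\le2\mu T$. The intervals $I_1:=[0,t_1]$ and $I_j:=(t_{j-1},t_j]$ for $j\ge2$ have lengths between $1/(2\mu)$ and $3/(2\mu)$. The set $\Lambda:=\{t_0,\dots,t_\mu\}$ has at most $M$ elements.

Given $a_j,b_j\in\Lambda$ with $I_j\subset[a_j,b_j]$, define on $\{g^*\in I_j\}$
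$$
g_\xi:=\begin{cases}b_j,&g^*>a_j+\xi(b_j-a_j),\\ a_j,&\text{otherwise.}\end{cases}
$$
The interface of $g_\xi$ lies in the union of the sets $\partial_*\{g^*>t\}$, where $t$ is one of $t_1,\dots,t_{\mu-1}$ or a threshold $a_j+\xi(b_j-a_j)$ that belongs to $I_j$. Hence
$$
\int_0^1g_\xi\,d\xi=g^*,\qquad\int_0^1\operatorname{Per}(g_\xi)\,d\xi\le2\mu T+\sum_j\frac1{b_j-a_j}\int_{I_j}p\,dt\le4\mu T\le\frac P2.
$$

*Rounding for $d\ge3$.* Partition $\Gamma$ into at most $Ch^{-n}$ cells of diameter at most $h$, where $h\le1$ is chosen below. We apply Theorem 3.1 with $k\le Ch^{-n}$ constraints.

These always include $F(x,t)=\chi_Q(x)e(x)(t-g^*(x))$ for every cell $Q$ and every monomial $e$ on $\mathbf R^d$ of degree less than $K$. Then $\int_Qwe=0$, and Taylor's formula gives the second condition in (3.4). The resulting control belongs to $\mathcal G(M,P)$ provided that
$$
Ch^{-1}V^{1-1/n}\le P/2. \tag{5.1}
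$$

**ad (a), $d\ge3$, $s\le1/2$.** Take $(a_j,b_j)=(t_{j-1},t_j)$, $\bar g=0$ and $h=C_1/P$. Since $V\le|\Gamma|$, (5.1) holds for large $C_1$. Add the constraint $F=\chi_{\{|t-g^*(x)|>2/\mu\}}$, which forces $|w|\le2/\mu$. Lemma 3.4, applied to $\mu w/2$ with $\delta=1$, gives $\|w\|_{H^{-s}}\le Ch^s/\mu$.

**ad (a), $d\ge3$, $s>1/2$.** We now mix each step with a distant value. On $\{g^*\in I_j\}$ take
$$
(a_j,b_j,\bar g)=\begin{cases}(t_{j-1},\,1,\,t_{j-1}),&t_{j-1}\le1/2,\\ (0,\,t_j,\,t_j),&t_{j-1}>1/2.\end{cases}
$$
Since $b_j-a_j\ge1/2$, at every point $g_\xi\ne\bar g$ only for a set of $\xi$ of measure at most $3/\mu$. Thus $V\le3|\Gamma|/\mu$, and (5.1) holds for
$$
h:=C_1P^{-1}\mu^{-(n-1)/n}.
$$
One of the two values of $g_\xi(x)$ is within $|I_j|$ of the mean $g^*(x)$. So $\int_0^1|g_\xi-g^*|\,d\xi\le2|I_j|\le3/\mu$. Add the constraints $F=\chi_Q(x)|t-g^*(x)|$ for all cells. Then (3.4) holds with $\delta:=\min\{1,3/\mu\}$.

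With $r:=\delta^{1/n}h\asymp1/(mP)$, Lemma 3.4 gives
$$
\|w\|_{H^{-s}}^2\le C\delta r^{2s}+C\delta^2h^n\int_r^ht^{2s-n-1}dt\le C\begin{cases}\delta r^{2s},&s<n/2,\\ \delta r^{2s}\log(2/\delta),&s=n/2,\\ \delta^2h^{2s},&s>n/2.\end{cases}
$$
In each case this is at most $CP^{-2s}R_s(m)^2$.

**ad (a), $d=2$.** Let $g_-=t_{j-1}$ and $g_+=t_j$ on $\{g^*\in I_j\}$. Cut $\Gamma$ into at most $C/h$ arcs of length at most $h=C_1/P$. On each arc apply Lemma 3.3 to the powers of arc length of degree at most $K$. The resulting control has at most $2\mu T+C/h\le P$ jumps, and $|w|\le2/\mu$. Lemma 3.4, applied to $\mu w/2$ with $\delta=1$, gives $\|w\|_{H^{-s}}\le Ch^s/\mu$.

**ad (b), $d\ge3$.** Use the family and the value of $h$ from the case $s>1/2$. Cover $\overline\omega$ by finitely many Euclidean balls $\mathbb B_i$ whose concentric doubles lie in $\Omega$. Require that the Taylor polynomial of $v_w$ of degree $L:=\lfloor1/h\rfloor$ vanish at each centre.

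Harmonic polynomials of degree at most $L$ form a space of dimension at most $CL^{d-1}$. So this amounts to at most $Ch^{-n}$ constraints. Each has the form $\int\zeta w=0$, where $\zeta\in L^\infty(\Gamma)$ is a combination of derivatives of the Poisson kernel. Theorem 3.1 provides such a control in $\mathcal G(M,P)$.

Homogeneous harmonic polynomials of different degrees are orthogonal on balls, and $|v_w|\le1$. Therefore
$$
\|v_w\|_{L^2(\mathbb B_i)}\le2^{-L}\|v_w\|_{L^2(2\mathbb B_i)}\le C2^{-L}.
$$
Since $L\asymp Pm^{(n-1)/n}$, the upper bound follows for large $P_0$.

**ad (b), $d=2$.** By the Riemann mapping theorem and its boundary regularity, each component of $\Gamma$ has a collar in $\Omega$ that is conformal to an annulus $\{\rho<|z|<1\}$. The map extends diffeomorphically to the closure and sends the component to $|z|=1$. We choose the closed collars disjoint from each other and from $\overline\omega$, and use $\vartheta=\arg z$ as the coordinate on each component.

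*Upper bound.* For $y\in\omega$, the Green function with pole $y$ is harmonic and uniformly bounded in each collar, and it vanishes on $|z|=1$. Separation of variables shows that the density of harmonic measure with respect to $d\vartheta$ has $j$-th Fourier coefficient at most $C\rho^{|j|/2}$ in modulus.

On each component apply Lemma 3.3 with $g_-=0$ and $g_+=1$, using the trigonometric polynomials of degree at most $N$ and, as the last function, $\cos((N+1)\vartheta)$. We get a two-valued control with at most $2N+2$ jumps per component and $\hat w(j)=0$ for $|j|\le N$. Hence $|v_w|\le C\rho^{N/2}$ on $\omega$. Take $N=\lfloor cP\rfloor$.

*Lower bound.* Let $g\in\mathcal G(M,P)$, and work on a component where $\nabla g^*\not\equiv0$. As in (4.3), fix $\gamma>0$ and a real trigonometric polynomial $X$ with $|X|\le1$ and
$$
\int_0^{2\pi}X\,\nabla g^*\,d\vartheta-\int_0^{2\pi}|X|\,d|D^{\rm sing}g^*|\ge2\gamma,
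$$
where derivatives now refer to $\vartheta$.

The polynomials in $e^{i\vartheta}$ of degree less than $N$ that vanish at the jumps of $g$ form a space of dimension at least $N-P$. Let $(e_l)$ be an orthonormal basis of it in $L^2(d\vartheta/2\pi)$, and put $\Theta:=N^{-1}\sum_l|e_l|^2$. For an orthonormal basis of all polynomials of degree less than $N$, this sum of squares is identically $N$. Therefore
$$
0\le\Theta\le1,\qquad\int_0^{2\pi}(1-\Theta)\,d\vartheta\le2\pi P/N.
$$
Take $N=\lceil C_1P\rceil$, with $C_1=C_1(g^*)$ so large that $\deg X\le N$ and $\int_0^{2\pi}(1-\Theta)|\nabla g^*|\,d\vartheta\le\gamma$. Since $\Theta$ vanishes on the support of $Dg$,
$$
\int_0^{2\pi}(\Theta X)'w\,d\vartheta=\int_0^{2\pi}\Theta X\,dDg^*\ge\gamma.
$$
The polynomial $\Theta X$ has degree at most $2N$ and is bounded by one. Hence $|\hat w(j)|\ge cN^{-2}$ for some $|j|\le2N$.

The $j$-th Fourier coefficient of $v_w$ on $|z|=r$ is a combination of $r^j$ and $r^{-j}$, or of $1$ and $\log r$ if $j=0$. It tends to $\hat w(j)$ as $r\to1$. Solving for the two coefficients from the values on two fixed circles inside the collar, and using Theorem 2.2(c), we get
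$$
|\hat w(j)|\le C^{|j|+1}\|v_w\|^{\gamma_0}_{L^2(\omega)}.
$$
Thus $\|v_w\|_{L^2(\omega)}\ge e^{-CP}$. ∎

**Remarks 5.2.**

- *Open partitions.* The same laws hold for the infimum over open partitions, as used in [1], with interfaces contained in finitely many smooth hypersurfaces of $\Gamma$. Take $g\in\mathcal G(M,P/3)$ and approximate each level set by a smooth open set, in measure and in perimeter. Remove from each set the closures of the earlier ones, and give the uncovered part to the last material. The new interface has measure at most $2P/3+o(1)$.
- *Unattainable targets.* Let $d\ge3$ and $u_{\rm ref}\in L^2(\Omega)$. Let $g^*$ minimise $\|u_g-u_{\rm ref}\|^2_{L^2(\Omega)}$ over all measurable $g$ with values in $[a,b]$, and assume that $g^*\in BV$ with $\nabla g^*\not\equiv0$. The excess cost of $g$ is $\|v_w\|^2_{L^2(\Omega)}+\int\zeta w$ for a fixed $\zeta\in L^2(\Gamma)$. The last term is nonnegative by optimality, and one more constraint in Theorem 3.1 makes it vanish. So the least excess cost is of order $1/(m^2P)$.
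- *High contrast is necessary.* Let $d\ge3$, let $g$ attain $E_\omega(M,P)$, and put $\varrho:=\|w\|_{L^\infty}\ge c_0/m$. Theorem 4.2(b), applied to $\pm w/\varrho$, gives $\log(1/E_\omega)\le CP(\varrho m)^{(n-1)/n}$. By Theorem 5.1(b), $\varrho\ge c$. So optimal controls do not converge uniformly to $g^*$, however many materials are available.

**The number of materials in the penalised problem**

We return to general $a<b$ and add a price for the interface to the cost of [1]:
$$
\mathcal F:=\|u_g-u_{\rm ref}\|^2_{L^2(\Omega)}+\lambda|\alpha|^2+\beta\operatorname{Per}(g).
$$
The number $M$, the partition and the vector $\alpha\in[a,b]^M$ are all free.

**Theorem 5.3.** Assume (H). There are $\beta_0,\tau>0$ such that the following holds for $0<\beta\le\beta_0$ and $0\le\lambda\le\sqrt\beta$, with constants independent of $\beta$ and $\lambda$. Put
$$
M_*:=\frac{\beta^{1/4}}{\sqrt{\max\{\lambda,\beta\}}},\qquad P_*:=\frac1{M_*\sqrt\beta}.
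$$

(a) We have $\inf\mathcal F\asymp\sqrt\beta/M_*$, and this order is attained with $M\le3M_*$.

(b) Every design with $\mathcal F\le2\inf\mathcal F$ has $M\ge cM_*$ and $\operatorname{Per}(g)\asymp P_*$. If $\lambda\ge\beta$, then at most $CM_*$ of its values satisfy $|\alpha_i|>\tau$.

*Proof.* **ad (a).** We have $1\le M_*\le\beta^{-1/4}\le P_*$. Apply Theorem 5.1(a) with $M=\lceil M_*\rceil+1$ and $P=P_*$. Each term of $\mathcal F$ is then at most $C\sqrt\beta/M_*$.

For the converse let $\tau:=(b-a)\tau_0/2$, so that Lemma 4.1 allows us to disregard the values in $[-\tau,\tau]$. Given a design, put $M':=2+\#\{i:|\alpha_i|>\tau\}$ and $P:=\max\{\operatorname{Per}(g),2\}$. Lemma 4.1 and Theorems 4.2(a) and 2.2(a) give
$$
\mathcal F\ge\frac c{P^3}+\frac c{M'^2P}+\beta\operatorname{Per}(g)+\lambda\tau^2(M'-2). \tag{5.2}
$$
If $\operatorname{Per}(g)<2$, then $\mathcal F\ge c$, which for small $\beta_0$ exceeds twice the upper bound. So let $P=\operatorname{Per}(g)$. Minimising over $P$ in (5.2) gives
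$$
\mathcal F\ge c\beta^{3/4}\qquad\text{and}\qquad\mathcal F\ge c\sqrt\beta/M'+\lambda\tau^2(M'-2)\ge c\lambda^{1/2}\beta^{1/4}.
$$
For $M'=2$ the last step uses $\lambda\le\sqrt\beta$. Together these bounds give $\mathcal F\ge c\sqrt\beta/M_*$.

**ad (b).** Every term of (5.2) is at most $C\sqrt\beta/M_*$. The third term gives $P\le CP_*$. The second then gives $M'\ge cM_*$, and hence $M\ge cM_*$. If $\lambda\le\beta$, the first term gives $P\ge cP_*$. If $\lambda\ge\beta$, the fourth term gives $M'\le CM_*$, and then the second gives $P\ge cP_*$. ∎

## 6 Conclusion

Under Assumption (H) we determined, up to constants, how the number of materials and the size of the interface limit the accuracy of piecewise constant Dirichlet control. For observation in all of $\Omega$, the error is inversely proportional to the number of materials until that number is comparable to $P$. For interior observation, additional materials improve the order of the exponent exactly when $d\ge3$.

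We have not identified the optimal constants, nor treated targets whose derivative is purely singular. For unattainable targets, the regularity of the relaxed optimal control was assumed. It is also open whether a method driven by the topological derivative finds the high contrast structures that the optimal interior rate requires.
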